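# Necessary and sufficient conditions for the uniform central limit theorem for the local-time estimator of a piecewise-deterministic Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary ergodic piecewise-deterministic Markov process (PDMP) on the line with drift bounded below by a positive constant, downward jumps, and finite mean jump rate. Fujii (2013) proved that the local-time estimator of its stationary density is uniformly consistent. Under the same assumptions, we find necessary and sufficient conditions for this estimator to satisfy the central limit theorem in the supremum norm on the whole line. When they hold, the estimator is asymptotically efficient. None of the three conditions can be omitted and, in contrast with diffusions, tightness of the Gaussian limit is not sufficient. We also characterize almost sure uniform convergence at each polynomial rate slower than $T^{-1/2}$.

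*Keywords:* Piecewise-deterministic Markov process; local time; stationary density; Donsker theorem; generic chaining; efficiency

2020 Mathematics Subject Classification: Primary 62G20; Secondary 60F17, 60J55

## 1. Introduction

Let $X$ be a stationary ergodic PDMP which moves upwards with speed $\mu$, where $\inf\mu>0$, and jumps downwards with finite mean rate. By the Rice formula of Borovkov and Last (2008), a level $x$ is crossed at rate $\mu(x)f(x)$, where $f$ is the stationary density. Counting crossings up to time $T$ therefore gives an estimator $f_T^\circ$ of $f$, the local-time estimator (LTE). Fujii (2013, Theorem 1), extending work of Fujii and Nishiyama (2012) on the stress release process, proved that $\sup_x|f_T^\circ(x)-f(x)|\to0$ in probability.

Our purpose is to determine, under Fujii's assumptions, exactly when $\sqrt T(f_T^\circ-f)$ has a tight weak limit in $\ell^\infty(\mathbb R)$. Cut the path into cycles at its visits to one level. Let $\tau$ be the length of a cycle, $M$ its largest local time, and $p(x)$ the probability that it visits $x$. Theorem 1 shows that convergence holds if and only if $\tau$ has finite variance, $\mathbb P(M>t)=o(t^{-2})$, and $f^2/p$ passes a series test. No entropy or smoothness condition is needed. Theorem 2 characterizes the almost sure rates $o(T^{1/q-1})$, $1\le q<2$; its case $q=1$ contains Fujii's theorem. Theorem 3 shows that the LTE is efficient whenever the central limit theorem holds.

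The closest earlier results concern continuous local times. For ergodic diffusions, weak convergence of the LTE was proved by Kutoyants (1998), and van der Vaart and van Zanten (2005) showed that it is equivalent to tightness of the Gaussian limit. Example 1 shows that this equivalence fails for PDMPs. Eisenbaum and Kaspi (2007) proved a central limit theorem on compact sets under a majorizing measure condition. They assume that points are regular for themselves, which excludes our processes.

For PDMPs, one can combine regeneration, as in Levental (1988), with the central limit theorem for point processes of Francisci and Vidyashankar (2024). This requires the number of jumps in a cycle to have finite variance, which is not necessary (Example 1). Our series test is analogous to the Chibisov–O'Reilly test for weighted empirical processes; see O'Reilly (1974).

The main step is to show that $M$ controls the metric complexity of the set of levels. For this we bound Talagrand's functional $\gamma_2$ of the commute-time metric by the largest local time of one upward passage. Such functionals were related to cover times by Ding, Lee and Peres (2012) for reversible chains; see also Lehec (2014). Our process is not reversible, and we use instead that it cannot skip a level on the way up.

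## 2. Model and assumptions

We work throughout with the model of Fujii (2013),
$$X_t=X_0+\int_0^t\mu(X_s)\,\mathrm ds-\sum_{T_n\le t}Z_n .$$
The drift $\mu$ is continuous, $\inf\mu>0$, and $\dot x=\mu(x)$ has a unique global forward flow. Jumps occur with intensity $\lambda(X_{t-})$, where $\lambda$ is measurable and locally bounded, with divergent integral along each trajectory of the flow. The size $Z_n>0$ has conditional law $J(X_{T_n-},\cdot)$. The process is stationary and ergodic with density $f$, and $\bar\lambda=\int\lambda f\,\mathrm dx<\infty$.

Put
$$\Lambda_T(x)=\frac{\#\{t\in[0,T):X_t=x\}}{\mu(x)},\qquad f_T^\circ=\frac{\Lambda_T}{T},\qquad W_T=\Lambda_T-Tf .$$
Including $t=T$ in the count would change $f_T^\circ$ by $O(1/T)$ uniformly. Since upcrossings and downcrossings alternate, we have Fujii's identity
$$\mu(x)\Lambda_T(x)=\mathbf 1_{\{X_T>x\}}-\mathbf 1_{\{X_0>x\}}+\#\{n:T_n\le T,\ X_{T_n}\le x<X_{T_n-}\}.\tag{1}$$
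As in that paper, we use the version $f=\mathbb E\Lambda_1$ of the density. By (1), $\nu=\mu f$ is right continuous and bounded by $\bar\lambda$. We write $\|\cdot\|_A$ for the supremum norm on $A$, and omit $A$ when $A=\mathbb R$. Right continuity makes the suprema below measurable.

By ergodicity, each level in $I=\{\nu>0\}$ is visited infinitely often. Hence $I$ is an interval, and the path stays in $I$ almost surely (a.s.). Fix $o\in I$. The visits $\sigma_0<\sigma_1<\cdots$ to $o$ cut the path into independent and identically distributed (i.i.d.) cycles. Let $\mathbb P_x$ be the law started from $x$, and let $\tau=\inf\{t>0:X_t=o\}$. Under $\mathbb P_o$, define
$$\xi=\Lambda_\tau,\qquad \zeta=\xi-\tau f,\qquad M=\|\xi\|,\qquad p(x)=\mathbb P_o(\xi(x)>0),$$
and let $\kappa$ be the number of jumps in $(0,\tau]$. The renewal reward theorem gives $\mathbb E_o\tau=1/\nu(o)$, $\mathbb E_o\xi=f\,\mathbb E_o\tau$, and $\mathbb E_o\kappa=\bar\lambda\,\mathbb E_o\tau$.

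For $j\ge0$, let
$$A_j=\{p\le2^{-j}\},\qquad K_j=\mathbb R\setminus A_j,\qquad B_j=A_j\setminus A_{j+1},\qquad v_j=\sup_{x\in B_j}\frac{f(x)^2}{p(x)} .$$
If $B_j$ is empty, we set $v_j=0$ and $\mathrm e^{-\varepsilon/v_j}=0$. We shall study the following conditions.

- **(A)** $\mathbb E_o\tau^2<\infty$.
- **(B)** $t^2\,\mathbb P_o(M>t)\to0$ as $t\to\infty$.
- **(C)** $\sum_j\exp(-\varepsilon/v_j)<\infty$ for every $\varepsilon>0$.

In Section 3 and in all proofs, we rescale time and space so that $\mathbb E_o\tau=1$ and $\mu\ge1$. The letters $c$ and $C$ denote positive constants, and $\Gamma_k$ is a gamma variable with shape $k$ and scale 1.

We use three known results. Here $\Delta$ denotes diameter, and $\gamma_2(D)=\inf\max_x\sum_{n\ge0}2^{n/2}d(x,D^{(n)})$, the infimum being over subsets with $|D^{(0)}|=1$ and $|D^{(n)}|\le2^{2^n}$.

**(T1)** Let $(\varphi_i,F_i)$ be i.i.d., where $\varphi_i$ is a nondecreasing right continuous random function on an interval and $0\le\varphi_i\le F_i$. If $\mathbb EF_1^2<\infty$, then $\varphi_1$ satisfies the central limit theorem in the supremum norm, and
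$$\mathbb E\Big\|\sum_{i\le n}(\varphi_i-\mathbb E\varphi_i)\Big\|^4\le C\{n^2(\mathbb EF_1^2)^2+n\mathbb EF_1^4\}.$$
Indeed, a linearly ordered class is a VC class, so Theorems 2.6.7, 2.5.2, and 2.14.1 of van der Vaart and Wellner (1996) apply.

**(T2)** Suppose that $\mathbb P(|V_x-V_y|>s)\le2\exp(-s^2/(2d(x,y)^2))$ on a finite metric space $(D,d)$. Then, for $u\ge1$, $\max_{x,y}|V_x-V_y|\le C(\gamma_2(D)+\Delta(D)\sqrt u)$ with probability at least $1-\mathrm e^{-u}$ (Dirksen (2015, Theorem 3.2)).

**(T3)** Fix $r\ge8$. Call nonempty sets $H_1,\dots,H_m\subset D$ $(a,r)$-separated if $H_i$ lies in the ball of radius $2a/r$ about a point $t_i$, where $a\le d(t_i,t_l)\le2ar$ for $i\ne l$. Let $F\ge0$ be an increasing set function such that
$$F\Big(\bigcup_iH_i\Big)\ge c^*a\sqrt{\log m}+\min_iF(H_i)$$
for all $a>0$ and all such families with $m\ge2$. Then $\gamma_2(D)\le Cr\{F(D)/c^*+\Delta(D)\}$ (Talagrand (2021, Theorem 2.9.1)).

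## 3. Local time over a cycle

In this section the process starts from $o$ unless stated otherwise. We write $\xi_i,\tau_i,\zeta_i$ for the variables of the $i$th cycle, and put $S_n=\sum_{i\le n}(\xi_i-f)$.

By (1), $N(x)=\mu(x)\xi(x)$ is the number of jump intervals $[X_{T_n},X_{T_n-})$ of the cycle which contain $x$. In particular, $M\le\kappa$ is integrable.

The levels visited by a cycle form a bounded interval containing $o$. Thus the events $\{\xi(x)>0\}$ are nested on each side of $o$, and
$$\mathbb P_o(\text{the cycle visits }A_j)\le2^{1-j}.\tag{2}$$
It also follows that $K_j$, $B_j^+=B_j\cap[o,\infty)$, and $B_j^-=B_j\setminus B_j^+$ are bounded intervals. The function $p$ is right continuous because $N$ is.

Given $N(x)>0$, the variable $N(x)$ is geometric with mean $\nu(x)/p(x)$. Hence, for $x\in I$ and integers $k\ge1$,
$$\mathbb E_o\xi(x)^2\ge\frac{f(x)^2}{p(x)},\qquad \mathbb E_o\xi(x)^k\le k!\,p(x)\Big(\frac{f(x)}{p(x)}\Big)^k.\tag{3}$$

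**Lemma 1.** *For each $j$, the time spent in $K_j$ during a cycle, the number of jump intervals meeting $K_j$, and $\|\xi\|_{K_j}$ have some finite exponential moment. Moreover, $S_n/\sqrt n$ has a tight weak limit in $\ell^\infty(K_j)$.*

*Proof.* The time spent in $K_j$ is $\int_{K_j}\xi\,\mathrm dx$, so the first claim follows from (3) and Minkowski's inequality.

A jump whose interval meets $K_j$ either starts in the closure of $K_j$ or covers $\sup K_j$. The number $Q$ of jumps of the first kind has compensator $Q'\le C\int_{K_j}\xi\,\mathrm dx$. The exponential supermartingale and the Cauchy–Schwarz inequality give $(\mathbb E\mathrm e^{\theta Q})^2\le\mathbb E\exp\{(\mathrm e^{2\theta}-1)Q'\}$. The number of jumps of the second kind is at most $N(\sup K_j)$, which has a geometric tail.

On $K_j$, the function $N$ is the difference of the counting functions of the left and right endpoints of these intervals. This bounds $\|\xi\|_{K_j}$, and (T1) gives the last claim because $1/\mu$ is bounded. ∎

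We next replace each $B_j$ by a finite set.

**Lemma 2.** *There are sets $D_j\subset B_j$ with $|D_j|\le C2^j$, and random variables $O_{n,i}$, such that*
$$\|S_n\|_{B_j}\le2\|S_n\|_{D_j}+O_{n,i}\quad(j\ge i),\qquad \mathbb E_oO_{n,i}^4\le C(n^22^{-i}+n).$$

*Proof.* Let $\eta(E)$ be the expected number of endpoints of jump intervals of a cycle lying in $E$. The measure $\eta$ has mass $2\bar\lambda$. We can therefore partition $B_j^\pm$ into at most $C2^j$ cells, each of which is a singleton or an open interval of $\eta$-mass at most $2^{-j}$. In each cell $E$, choose $x_E$ with $\mu(x_E)\le2\inf_E\mu$. These points form $D_j$.

For an open cell $E=(a,b)$, let $\kappa_E$ count the jumps up to time $\tau$ with an endpoint in $E$. For $x\in[a,b)$, the strong Markov property gives $\mathbb E_x\kappa_E\le\mathbb E_o\kappa_E/p(x)\le2$. After any stopping time, no such jump occurs before the next entrance into $[a,b)$. So the conditional expected number of remaining such jumps is at most 3. Repeated use of Markov's inequality yields $\mathbb P_o(\kappa_E\ge1+6l)\le2^{-l}\mathbb P_o(\kappa_E\ge1)$. Hence $\mathbb E_o\kappa_E^4\le C\eta(E)$.

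On $E$, the function $N$ is a constant plus a difference of two nondecreasing functions with values in $[0,\kappa_E]$. By (T1), the oscillation of $\mu S_n$ on $E$ has fourth moment at most $C(n^22^{-j}+n)\eta(E)$. Let $O_{n,i}$ be the supremum of these oscillations over all cells with $j\ge i$, and sum over the cells. ∎

For $x,y\in I$, let $\rho(x,y)$ be the mean duration of a round trip from $x$ to $y$ and back, with $\rho(x,x)=0$. This is a metric, and we put $d=\sqrt\rho$. The long-run rate of round trips is
$$1/\rho(x,y)=\nu(x)\,\mathbb P_x(X\text{ visits }y\text{ before returning to }x).$$
In particular, $\rho(o,x)=1/p(x)$ for $x\ne o$. An upward passage through an interval contains an upward passage through each subinterval. Therefore
$$\rho(x',y')\le\rho(x,y)\qquad\text{whenever }x\le x'\le y'\le y.\tag{4}$$

Attach to each visit to a level $x$ in a finite subset of $I$ an independent exponential *weight* with mean $1/\nu(x)$. Starting from $x$, the weight collected at $x$ before hitting $y$ is then exponential with mean $\rho(x,y)$.

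In the next three lemmas, $D\subset I$ is finite, $b=\max D$, and all constants are absolute. Start the process from $\min D$, and let $Y_x^2$, with $Y_x\ge0$, be the weight collected at $x$ strictly before hitting $b$.

The first lemma rests on the Gaussian representation of two-dimensional permanental vectors; see Eisenbaum and Kaspi (2009) and Marcus and Rosen (2013).

**Lemma 3.** *For $x,y\in D$ and $u>0$, $\mathbb P(|Y_x-Y_y|>\sqrt{2u}\,d(x,y))\le\mathrm e^{-u}$.*

*Proof.* Let $x<y$, and let $g_{zz'}$ be the expected weight collected at $z'$ before hitting $b$, starting from $z$. Then
$$g_{xx}=\rho(x,b),\qquad g_{xy}=g_{yy}=\rho(y,b),\qquad g_{yx}=\rho(x,b)-\rho(x,y).$$
The triangle inequality and (4) give $g_{yx}\le g_{xy}=g_{yy}\le g_{xx}$.

Let $\psi_z$ be the joint Laplace transform at $(s,t)$ of the weights at $x$ and $y$, starting from $z$. The Feynman–Kac equations are $\psi_z=1-sg_{zx}\psi_x-tg_{zy}\psi_y$ for $z=x,y$. Solving them, and noting that $x$ is visited before $y$, we get
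$$\mathbb E\,\mathrm e^{-sY_x^2-tY_y^2}=\psi_x=\{(1+sg_{xx})(1+tg_{yy})-st\,g_{xy}g_{yx}\}^{-1}.$$
Thus $(Y_x,Y_y)$ has the law of $(|\chi_x|,|\chi_y|)$, where $\chi$ is a circular complex Gaussian vector with variances $g_{xx},g_{yy}$ and covariance $\sqrt{g_{xy}g_{yx}}$. The variable $|\chi_x-\chi_y|^2$ is exponential with mean at most $2g_{xx}-2g_{yx}=2\rho(x,y)$. ∎

For nonempty $H\subset D$, put $\Omega(H)=\max_{x\in H}Y_x-Y_{\max H}\ge0$.

**Lemma 4.** *There are $c_1,C_1>0$ such that, if $H\subset D$ consists of $m$ points at mutual $d$-distances at least $a$, then*
$$\mathbb P\big(\Omega(H)<c_1a\sqrt{\log m}-C_1\Delta(H)\sqrt u\big)\le\mathrm e^{-u},\qquad u\ge1.$$

*Proof.* Suppose first that $\Delta(H)\le4a$. Since $\Omega(H)\ge0$, we may assume that $m$ exceeds a large absolute constant and that $u\le\log m$.

Define $z_k$ by $\mathbb P(\Gamma_k>z_k)=m^{-1/2}$. We claim that
$$z_k\ge k+c(\sqrt{k\log m}+\log m),\qquad k\ge1.\tag{5}$$
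By the central limit theorem and continuity, there is $c_0\in(0,1)$ with $\mathbb P(\Gamma_s\ge s+c_0\sqrt s)\ge c_0$ for all real $s\ge1$. For integers $l\le k$, splitting $\Gamma_k$ into $l$ i.i.d. parts gives $\mathbb P(\Gamma_k\ge k+c_0\sqrt{kl})\ge c_0^l$. For $l>k$, we have $\mathbb P(\Gamma_k\ge k+l)\ge\mathrm e^{-2l}$. Taking $l$ to be the integer part of a small multiple of $\log m$ proves (5).

Write $H=\{t_1<\dots<t_m\}$ and $\rho_i=\rho(t_i,t_{i+1})\in[a^2,16a^2]$. After reaching $t_1$, the path alternates between *ascents*, from $t_1$ until it hits $t_m$, and *gaps*, from $t_m$ until it hits $t_1$ or $b$. By the strong Markov property, it can be built from independent ascents and gaps. The number $k\ge1$ of ascents used and the variable $Y_{t_m}$ are functions of the gaps.

Each ascent consists of independent *legs*. The leg of index $i<m$ runs from $t_i$ until it hits $t_{i+1}$, and it puts no weight on $t_{i+1},\dots,t_m$. Let $V_i$ be the weight put on $t_i$ by the $k$ legs of index $i$. Given the gaps, the variables $V_i/\rho_i$ are independent copies of $\Gamma_k$. The remainder $R_i=Y_{t_i}^2-V_i$ depends only on the gaps and on the legs of index greater than $i$.

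Put $\bar Y_i=(R_i+k\rho_i)^{1/2}$. Then $|\bar Y_i-Y_{t_i}|\le|\sqrt{V_i}-\sqrt{k\rho_i}|$, and $\sqrt{\Gamma_k}-\sqrt k$ is sub-Gaussian uniformly in $k$. Together with Lemma 3, this gives
$$\mathbb P(|\bar Y_i-Y_{t_m}|>Ca\sqrt u)\le\tfrac13\mathrm e^{-u}.\tag{6}$$

Let $\iota$ be the *first* index $i$ with $V_i>\rho_iz_k$. The probability that there is none is $(1-m^{-1/2})^{m-1}\le\mathrm e^{-u}/3$. Given the gaps and the legs of index greater than $i$, the event $\{\iota=i\}$ has the nonrandom probability $(1-m^{-1/2})^{i-1}m^{-1/2}$. It is therefore independent of $\bar Y_i-Y_{t_m}$. Thus (6) remains true with $\iota$ in place of $i$, on the event that $\iota$ exists.

Prolong each gap until it hits $t_1$. This shows that $Y_{t_m}^2\le16a^2(E_1+\dots+E_k)$, where $E_1,E_2,\dots$ are i.i.d. standard exponential variables. Since $\exp\{\frac12(E_1+\dots+E_l)-l\}$ is a supermartingale in $l$, we have $Y_{t_m}^2\le Ca^2(k+u)$ outside an event of probability $\mathrm e^{-u}/3$.

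Outside the three exceptional events, $\bar Y_\iota\le Ca(\sqrt k+\sqrt{\log m})$. By (5), for a small absolute constant $c'$,
$$Y_{t_\iota}^2\ge\bar Y_\iota^2+ca^2(\sqrt{k\log m}+\log m)\ge(\bar Y_\iota+c'a\sqrt{\log m})^2 .$$
Since $\bar Y_\iota\ge Y_{t_m}-Ca\sqrt u$, the lemma holds when $\Delta(H)\le4a$.

In general, put $H_0=H$, and let $H_{s+1}$ be a maximal subset of $H_s$ with mutual distances at least $2^{s+1}a$. The ratios $m_s=|H_s|/|H_{s+1}|$ have product $m$, so $\log m_s\ge2^{-s-1}\log m$ for some $s$. By maximality, there is $H'\subset H_s$ with $|H'|\ge m_s$ and $\Delta(H')\le4\cdot2^sa$. Apply the first case to $H'$, noting that $2^s\sqrt{\log m_s}\ge\sqrt{(\log m)/2}$. Finally, compare $Y_{\max H'}$ with $Y_{\max H}$ by Lemma 3. ∎

**Lemma 5.** *We have $\gamma_2(D)^2\le C\,\mathbb E\max_{x\in D}Y_x^2$.*

*Proof.* Let $F_0(H)\ge0$ be the largest number $z$ such that
$$\mathbb P(\Omega(H)<z-3C_1\Delta(H)\sqrt u)\le\mathrm e^{-u}\quad\text{for all }u\ge1.$$
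Put $F(H)=\max_{H'\subset H}F_0(H')$. We verify the hypothesis of (T3) for a large absolute constant $r$.

Let $H_1,\dots,H_m$ be $(a,r)$-separated. Passing to subsets, we may assume that $F(H_i)=F_0(H_i)$. Put $H=\bigcup_iH_i$ and $H^*=\{\max H_1,\dots,\max H_m\}$. The points of $H^*$ are at mutual distances at least $a/2$. Moreover,
$$\Delta(H_i)\le\frac{4a}r\le\frac{8\Delta(H)}r,\qquad \Omega(H)\ge\Omega(H^*)+\min_i\Omega(H_i).$$
Apply Lemma 4 to $H^*$ with $u+1$, and the definition of each $F_0(H_i)$ with $u+1+\log m$. With probability at least $1-\mathrm e^{-u}$,
$$\Omega(H)\ge\min_iF(H_i)+\Big(\frac{c_1}2-\frac{12C_1}r\Big)a\sqrt{\log m}-\sqrt2\,C_1\Big(1+\frac{24}r\Big)\Delta(H)\sqrt u .$$
For large $r$, this proves the growth condition with $c^*=c_1/4$.

Taking $u=1$ in the definition of $F_0$ gives $F(D)\le2\,\mathbb E\max_DY+3C_1\Delta(D)$. By (4), $\Delta(D)^2=\mathbb EY_{\min D}^2$. The lemma now follows from (T3). ∎

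We return to the process started from $o$. Let $L_n(x)$ be the weight collected at $x$ in the first $n$ cycles. Given the path, $f(x)L_n(x)$ is distributed as $\Gamma_k/\mu(x)$, where $k$ is the number of visits to $x$ and $\Gamma_0=0$. Put
$$e_j=\mathbb E_o\|\xi\|_{A_j},\qquad b_j=\sqrt{v_j}+2^{j/2}\,\mathbb E_o\|fL_1\|_{D_j}.$$
We shall use the two bounds
$$b_j\le C\{2^{j/2}e_j+(j+1)2^{-j/2}\},\qquad b_j\le C(j+1)\sqrt{v_j}.\tag{7}$$

For the first, note that $v_j\le2^{j+1}e_j^2$. Since $\mathbb E\mathrm e^{(\Gamma_k-2k)/2}\le1$, the conditional mean of $\|fL_1\|_{D_j}$ given the path is at most $2\|\xi\|_{D_j}+2\log(1+|D_j|)$. It vanishes unless the cycle visits $A_j$, and (2) applies.

For the second, $f(x)L_1(x)$ is either zero or, with probability $p(x)$, exponential with mean $f(x)/p(x)$. Hence
$$\mathbb P_o(\|fL_1\|_{D_j}>t)\le2^{1-j}\min\{1,|D_j|\exp(-t/\sqrt{2^{j+1}v_j})\},$$
and we integrate over $t$.

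**Proposition 1.** *For $n\ge1$, $j\ge0$, and $u\ge1$, with probability at least $1-C\mathrm e^{-u}$,*
$$\|S_n\|_{D_j}\le C\{(\sqrt n+2^{j/2})b_j+\sqrt{v_j}\,(\sqrt{nu}+2^{j/2}u)\}.$$

*Proof.* We begin with a known truncation argument; see Eisenbaum and Kaspi (2007, Section 3) and the references there.

Let $x\ne y$, and write $\rho=\rho(x,y)$. As a function of the weight $t$ collected at $x$, the weight collected at $y$ dominates a compound Poisson process $\Pi(t)$ with rate $1/\rho$ and exponential jumps of mean $\rho$. For $\theta>0$, the process $\exp\{\theta(t-\Pi(t))-\theta^2\rho t\}$ is a supermartingale. Also, $L_n(x)\wedge h-L_n(y)\wedge h\le\sup_{t\le h}(t-\Pi(t))$ for $h>0$. Therefore
$$\mathbb P_o(|L_n(x)\wedge h-L_n(y)\wedge h|>s)\le2\exp\Big(-\frac{s^2}{4h\rho(x,y)}\Big).$$

Let $H\subset D_j$ and $\Theta=\gamma_2(H)+\sqrt{2^ju}$. On $H$ we have $\rho(o,x)\le2^{j+1}$, and $L_n(o)$ is distributed as $\Gamma_n$. By (T2) and Bernstein's inequality, with probability at least $1-C\mathrm e^{-u}$,
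$$\max_{x\in H}|L_n(x)\wedge h-L_n(o)\wedge h|\le C\sqrt h\,\Theta,\qquad |L_n(o)-n|\le C(\sqrt n\,\Theta+\Theta^2).$$
Take $h$ to be a large multiple of $n+\Theta^2$. These inequalities then force $L_n<h$ on $H\cup\{o\}$, and so
$$\|L_n-n\|_H\le C(\sqrt n\,\Theta+\Theta^2).\tag{8}$$

Put $w_l=2^{-l}\sqrt{2^{-j}v_j}$. The sets
$$H_l^\pm=\{x\in D_j\cap B_j^\pm:w_l/2<f(x)\le w_l\},\qquad l\ge0,$$
partition $D_j$. Let $H=H_l^\pm$ be nonempty. Run cycles until one of them visits the point of $H$ farthest from $o$. Their expected number is at most $2^{j+1}$, and they contain the first passage from $\min H$ to $\max H$. Lemma 5 and Wald's identity give
$$w_l\gamma_2(H)^2\le C2^j\,\mathbb E_o\|fL_1\|_{D_j}\le C2^{j/2}b_j .$$
Since $w_l\le2^{-j/2}b_j$, we also have $w_l\gamma_2(H)\le Cb_j$. Apply (8) to $H_l^\pm$ with $u+l$ in place of $u$, multiply by $w_l$, and take a union bound. This proves the asserted estimate with $f\cdot(L_n-n)$ in place of $S_n$.

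To remove the weights, condition on the path and choose $x\in D_j$ maximizing $|S_n(x)|$. The difference $f(x)(L_n(x)-n)-S_n(x)$ is a positive multiple of $\Gamma_k-k$. Both $\mathbb P(\Gamma_k\ge k)$ and $\mathbb P(\Gamma_k\le k)$ are bounded below uniformly in $k$. Hence $\mathbb P_o(\|S_n\|_{D_j}>t)\le C\,\mathbb P_o(\|f\cdot(L_n-n)\|_{D_j}>t)$. ∎

## 4. Results

We now consider the stationary process. Weak convergence is understood as in van der Vaart and Wellner (1996).

**Theorem 1.** *For the PDMP of Section 2, $\sqrt T(f_T^\circ-f)$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight limit if and only if (A), (B), and (C) hold. The limit $G$ is centred Gaussian with*
$$\mathbb E[G(x)G(y)]=\frac{\mathbb E_o[\zeta(x)\zeta(y)]}{\mathbb E_o\tau}.$$
*In particular, the joint validity of the three conditions does not depend on $o$.*

*Proof.* Let $n(T)$ be the number of cycles completed by time $T$, so that $n(T)/T\to1$ a.s. The oscillation of $W$ over $[t,t+s]$ is at most $\|\Lambda_{t+s}-\Lambda_t\|+s\|f\|$. Neither the law of this bound nor the probability that $[t,t+s]$ contains a visit to $o$ depends on $t$. Therefore, in the supremum norm and uniformly in $T$,
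$$W_T=\sum_{i\le n(T)}\zeta_i+O_{\mathbb P}(1),\qquad W_{\sigma_0+T}-W_{\sigma_0}=W_T+O_{\mathbb P}(1).\tag{9}$$
We also have
$$\sum_{i\le n}\zeta_i=S_n-f\sum_{i\le n}(\tau_i-1).\tag{10}$$
Both directions of the proof pass through the property
$$\lim_{i\to\infty}\limsup_{n\to\infty}\mathbb P(\|S_n\|_{A_i}>\varepsilon\sqrt n)=0\quad\text{for all }\varepsilon>0.\tag{11}$$

*Sufficiency.* By (B), the integral of $M$ over an event of probability at most $s$ is $o(\sqrt s)$ as $s\to0$, uniformly in the event. Thus (2) gives $e_j=o(2^{-j/2})$, and (7) gives $b_j\to0$. From here on we use only (A), (C), and $b_j\to0$.

Fix $\varepsilon,\delta\in(0,1)$, and let $j_n$ be the least $j$ with $2^j\ge n/\delta$. By (2), with probability at least $1-2\delta$, none of the first $n$ cycles visits $A_{j_n}$. In that case
$$\|S_n\|_{A_{j_n}}=n\|f\|_{A_{j_n}}\le\sqrt n\sup_{j\ge j_n}\sqrt{v_j}=o(\sqrt n).$$

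For each nonempty $B_j$ with $i\le j<j_n$, apply Proposition 1 with
$$u_j=\min\Big\{\frac{\varepsilon^2}{v_j},\ \varepsilon\sqrt{\frac{n2^{-j}}{v_j}}\Big\}.$$
Here $2^j<n/\delta$. If $i$ is large, then $u_j\ge1$, and the resulting bound on $\|S_n\|_{D_j}$ is at most $C\varepsilon\sqrt n$. With $\bar v_i=\sup_{j\ge i}v_j$, the exceptional probabilities sum to at most
$$C\sum_{j\ge i}\mathrm e^{-\varepsilon^2/v_j}+C\sum_{l\ge0}\exp\big(-\varepsilon\sqrt{\delta2^l/\bar v_i}\big).$$
By (C), this tends to 0 as $i\to\infty$, uniformly in $n$. Since $\varepsilon$ and $\delta$ are arbitrary, Lemma 2 gives (11).

By (11) and Lemma 1, $S_n/\sqrt n$ is asymptotically tight in $\ell^\infty(\mathbb R)$. By (A), (10), and the finite-dimensional central limit theorem, $n^{-1/2}\sum_{i\le n}\zeta_i$ converges weakly to $G$. Etemadi's inequality
$$\mathbb P\Big(\max_{k\le l}\Big\|\sum_{i\le k}\zeta_i\Big\|>3t\Big)\le3\max_{k\le l}\mathbb P\Big(\Big\|\sum_{i\le k}\zeta_i\Big\|>t\Big)$$
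then shows that replacing $n(T)$ by $\lfloor T\rfloor$ in (9) changes the sum by $o_{\mathbb P}(\sqrt T)$. This proves sufficiency.

*Necessity of (A).* Suppose that $W_T/\sqrt T$ has a tight weak limit $G$. We have $W_T(o)=f(o)(\#\{i:\sigma_i<T\}-T)$. Inverting this counting process shows that $(\sigma_n-n)/\sqrt n$ is bounded in probability. For i.i.d. sums this forces finite variance, which is (A). By (9) and Anscombe's theorem, $G$ is then the Gaussian process in the statement.

*Necessity of (11).* Since $G$ is tight and Gaussian, $\mathbb R$ is totally bounded for its $L^2$ semimetric, and its paths are uniformly continuous for that semimetric (van der Vaart and Wellner (1996, Example 1.5.10)). Hence $\{\zeta(x)\}$ is totally bounded in $L^2$. So is $\{\xi(x)\}$, because $f$ is bounded.

The variables $\xi(x)^2$ are therefore uniformly integrable, and so $\sup_{A_i}\mathbb E_o\xi(x)^2\to0$. Consequently $\|f\|_{A_i}\to0$ and $\sup_{A_i}\mathbb EG(x)^2\to0$. Uniform continuity gives $\|G\|_{A_i}\to0$ in probability, and hence a.s. by monotonicity. By the portmanteau theorem,
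$$\lim_{i\to\infty}\limsup_{T\to\infty}\mathbb P(\|W_T\|_{A_i}>\varepsilon\sqrt T)=0 .$$
The second relation in (9) shows that the same holds under $\mathbb P_o$. Now write
$$\sum_{l\le n}\zeta_l=W_{2n}-(W_{2n}-W_{\sigma_n})-W_{\sigma_0}.$$
With probability tending to 1, $t=2n-\sigma_n$ lies in $[n/2,2n]$. Given such a value of $\sigma_n$, the bracket has the law of $W_t$ under $\mathbb P_o$. Thus (11) holds for $\sum_{l\le n}\zeta_l$, and by (10) it holds for $S_n$.

*Necessity of (B).* Let $\xi_l'$ be independent copies of the $\xi_l$. Lévy's inequality gives
$$\mathbb P\Big(\max_{l\le n}\|\xi_l-\xi_l'\|_{A_i}>2\varepsilon\sqrt n\Big)\le4\,\mathbb P(\|S_n\|_{A_i}>\varepsilon\sqrt n).$$
By (11) and independence, $\lim_i\limsup_nn\,\mathbb P_o(\|\xi\|_{A_i}>3\varepsilon\sqrt n)=0$. Since $\|\xi\|_{K_i}$ is square integrable by Lemma 1, (B) follows.

*Necessity of (C).* In each nonempty $B_j$, use (3) to choose $x_j$ with $s_j^2=\mathbb E_o\xi(x_j)^2\ge v_j/2$. Let $\Psi$ be the isonormal Gaussian process on $L^2(\mathbb P_o)$. The sequence $\Psi(\zeta(x_j))$ has the law of $G(x_j)$, so
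$$\Psi(\xi(x_j))=\Psi(\zeta(x_j))+f(x_j)\Psi(\tau)\to0\quad\text{a.s.}$$
For $i<j$, Hölder's inequality and (3) give
$$\mathbb E_o[\xi(x_i)\xi(x_j)]\le(\mathbb E_o\xi(x_i)^4)^{1/4}p(x_j)^{1/4}s_j\le C2^{-(j-i)/4}s_is_j .$$

Along each residue class modulo a large fixed integer, the covariance matrix therefore dominates $\frac12\operatorname{diag}(s_j^2)$. By Anderson's inequality, independent centred Gaussian variables with variances $s_j^2/2$ also tend to 0 a.s. along that class. The second Borel–Cantelli lemma gives $\sum_j\mathbb P(s_j|\mathcal N(0,1)|>\varepsilon)<\infty$ for all $\varepsilon>0$. Since $\mathbb P(|\mathcal N(0,1)|>t)\ge c\mathrm e^{-t^2}$, this implies (C). ∎

The conditions simplify in the following cases.

**Corollary 1.** *Suppose that one of the following holds:*

1. *$\mathbb E_oM^2<\infty$;*
2. *$\lambda$ is bounded;*
3. *$f(x)\log(1/p(x))/\sqrt{p(x)}\to0$ as $p(x)\to0$, $x\in I$.*

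*Then the convergence in Theorem 1 holds if and only if $\mathbb E_o\tau^2<\infty$.*

*Proof.* Assume (A). In case 1, (B) is immediate. Let $M^*$ be the decreasing rearrangement of $M$ on $(0,1)$, and put $M^{**}(s)=s^{-1}\int_0^sM^*$. Since $f/p\le M^{**}(p)$, Hardy's inequality gives
$$\sum_jv_j\le\sum_j2^{-j}M^{**}(2^{-j-1})^2\le C\,\mathbb E_oM^2 .$$
This implies (C).

In case 2, the compensator of $\kappa$ is at most $\|\lambda\|\tau$. Hence $\kappa$ and $M$ are square integrable, and case 1 applies.

In case 3, $j^2v_j\to0$. Thus (C) holds, and $b_j\to0$ by (7). This is all that the proof of sufficiency requires. ∎

The same estimates describe the slower rates.

**Theorem 2.** *For the PDMP of Section 2 and $1\le q<2$,*
$$T^{1-1/q}\sup_{x\in\mathbb R}|f_T^\circ(x)-f(x)|\to0\quad\text{a.s.}$$
*if and only if $\mathbb E_o[\tau^q+M^q]<\infty$. For $q=1$, this condition always holds.*

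*Proof.* Assume the moment condition. By (2) and Hölder's inequality, $e_j=o(2^{-j(1-1/q)})$. So $b_j=o(2^{j(1/q-1/2)})$ by (7). With $i=\lfloor\log_2n\rfloor$, Lemma 2 and the integrated form of Proposition 1 give
$$\mathbb E\|S_n\|\le C\sqrt n\Big(1+\sum_{j<i}b_j\Big)+2ne_i=o(n^{1/q}).$$

For i.i.d. summands whose norms have finite $q$th moment, convergence of $S_n/n^{1/q}$ to 0 in probability implies a.s. convergence (de Acosta (1981); Ledoux and Talagrand (1991, Theorem 7.9)). By (10) and the scalar Marcinkiewicz–Zygmund law, $\|\sum_{l\le n}\zeta_l\|=o(n^{1/q})$ a.s. An unfinished cycle contributes at most $\|\xi_{n+1}\|+\tau_{n+1}\|f\|$, which is also $o(n^{1/q})$ a.s. This proves the convergence.

Conversely, convergence along $T=\sigma_n$ gives $\|\zeta_n\|=o(n^{1/q})$ a.s. Hence $\mathbb E_o\|\zeta\|^q<\infty$ by the Borel–Cantelli lemma. It remains to note that $\zeta(o)=f(o)(1-\tau)$ and $M\le\|\zeta\|+\tau\|f\|$. ∎

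Next we treat efficiency when $\mu$ is known and $(\lambda,J)$ is unknown. Let $\mathcal H$ be the space of bounded measurable functions $h(y,z)$ for which there is a $j$ such that $h$ vanishes unless both $y$ and $y-z$ lie in $K_j$.

For $h\in\mathcal H$ and small $|\theta|$, the jump kernel $(1+\theta h(y,z))\lambda(y)J(y,\mathrm dz)$ again defines a PDMP as in Section 2, as we check below. Let $f_\theta$ be its stationary density, and let $\mathbb P_{T,h}$ be its stationary law on $[0,T]$ with $\theta=T^{-1/2}$. An estimator $\hat f_T$ is *regular* if $\sqrt T(\hat f_T-f_\theta)$ converges weakly in $\ell^\infty(\mathbb R)$ under $\mathbb P_{T,h}$ to a tight limit whose law does not depend on $h$.

**Theorem 3.** *Under (A), (B), and (C), the LTE is regular. The limit law of any regular estimator is that of $G+G'$, with $G'$ independent of $G$.*

*Proof.* We follow the scheme used for Markov chains by Greenwood and Wefelmeyer (1995). Put $\pi(\mathrm dy,\mathrm dz)=f(y)\lambda(y)J(y,\mathrm dz)\,\mathrm dy$ and
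$$U_t(h)=\sum_{T_n\le t}h(X_{T_n-},Z_n)-\int_0^t\!\!\int h(X_s,z)J(X_s,\mathrm dz)\lambda(X_s)\,\mathrm ds .$$
Then $\mathbb E_o[U_\tau(h)U_\tau(h')]=\pi(hh')$. Since $\bigcup_jK_j=I$, the space $\mathcal H$ is dense in $L^2(\pi)$.

*The perturbed process.* Fix $h\in\mathcal H$ and a corresponding $K_j$. Let $Q_t$ be the time spent in $K_j$ plus the number of jumps with both ends in $K_j$, up to time $t\wedge\tau$. The likelihood process $\mathcal E_t$ of the perturbation is at most $\mathrm e^{C|\theta|Q_t}$ for $t\le\tau$. By Lemma 1, for small $|\theta|$ it is uniformly integrable up to time $\tau$, and
$$\mathcal E_\tau=1+\theta U_\tau(h)+O(\theta^2)\quad\text{in }L^3(\mathbb P_o).$$
Since $\tau,M\in L^{3/2}$, the perturbed cycles have finite mean length. Moreover, uniformly in $x$,
$$f_\theta(x)=\frac{\mathbb E_o[\mathcal E_\tau\xi(x)]}{\mathbb E_o[\mathcal E_\tau\tau]}=f(x)+\theta\,\mathbb E_o[\zeta(x)U_\tau(h)]+O(\theta^2).\tag{12}$$

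The process $Q$ increases only when $X_t\in K_j$, and $\mathbb E_x\kappa\le2^j\bar\lambda$ on $K_j$. By Fubini's theorem and the strong Markov property, the perturbed mean number of jumps in a cycle is at most
$$\mathbb E_o\sum_{T_n\le\tau}\mathrm e^{C|\theta|Q_{T_n}}\le\bar\lambda+(1+2^j\bar\lambda)\,\mathbb E_o\mathrm e^{C|\theta|Q_\tau}<\infty .$$
So the stationary version of the perturbed process belongs to our model.

*The influence function.* Put $\phi_x(y)=\mathbb E_yW_\tau(x)$ for $y\in I$, so that $\phi_x(o)=0$. The square integrable martingale $\mathbb E_o[\zeta(x)\mid\mathcal F_t]$ is the compensated sum of its jumps at the times $T_n$, by the representation theorem for marked point processes (Brémaud (1981, Chapter VIII)).

At stopping times $t\le\tau$, this martingale equals $W_t(x)+\phi_x(X_t)$. Its left limit equals $W_t(x)+\phi_x(X_{t-})$ for almost every $t\le\tau$. Both sides of the latter identity are predictable and the compensator is absolutely continuous, so it also holds at the jump times. Therefore
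$$\zeta(x)=U_\tau(h_x),\qquad h_x(y,z)=\phi_x(y-z)-\phi_x(y),\qquad \pi(h_xh_{x'})=\mathbb E[G(x)G(x')].$$
The derivative in (12) is thus $h\mapsto(\pi(h_xh))_{x\in\mathbb R}$. This is a bounded linear map from $L^2(\pi)$ to $\ell^\infty(\mathbb R)$.

*Conclusion.* By (12), $f_\theta(X_0)/f(X_0)\to1$. Taylor's formula and the ergodic theorem give
$$\log\frac{\mathrm d\mathbb P_{T,h}}{\mathrm d\mathbb P_{T,0}}=\frac{U_T(h)}{\sqrt T}-\frac12\pi(h^2)+o_{\mathbb P}(1).$$
By decomposition into cycles, as in Theorem 1, $(W_T,U_T(h))/\sqrt T$ converges jointly to a Gaussian limit with cross-covariance $\pi(h_xh)$. Le Cam's third lemma and (12) show that the LTE is regular with limit $G$.

By the convolution theorem (van der Vaart and Wellner (1996, Theorem 3.11.2)), the limit law of any regular estimator has as a factor the tight centred Gaussian law with covariance $\pi(h_xh_{x'})$. This is the law of $G$. ∎

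We finish by showing that none of the conditions in Theorem 1 is redundant.

**Example 1.** Take $\mu\equiv1$ and $o=0$. First let $\lambda(x)=2(1+x)^{-1}\mathbf 1_{\{x>0\}}$, and let every jump lead to 0. Then $M=1$ and $f=p$, so (B) and (C) hold. But $\mathbb P_o(\tau>t)=(1+t)^{-2}$, so (A) fails.

For the remaining cases, choose integers $k_j\ge1$ and numbers $h_j\ge2$, $j\ge1$, with $\sum_j2^{-j}k_jh_j<\infty$. On $(j-\frac12,j)$, let the process jump to 0 at rate $2\log2$. In $[j,j+\frac12)$, place $k_j$ disjoint intervals of length $\delta_j=1/(2k_jh_j)$. From the interior of each, let the process jump to its left endpoint at rate $\delta_j^{-1}\log h_j$. Elsewhere put $\lambda=0$.

A cycle reaches $j$ with probability $2^{-j}$. Given this, the numbers of visits to the $k_j$ left endpoints are independent geometric variables with mean $h_j$. Hence $\mathbb E_o\kappa<\infty$, and (A) holds by Minkowski's inequality. Also, $B_j=[j,j+1)$ and $v_j\asymp2^{-j}h_j^2$.

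(a) Let $k_j=1$ and $h_j=2+2^{j/2}/\sqrt{\log(j+1)}$. Then $v_j\asymp1/\log(j+1)$, so (C) fails. However, (B) holds, since
$$t^2\,\mathbb P_o(M>t)\le C\sum_jv_j(t/h_j)^2\mathrm e^{-t/h_j}\to0 .$$

(b) Let $k_j=\lceil2^{j/4}\rceil$ and $h_j=2+2^{j/2}/j$. Then $v_j\asymp j^{-2}$, so (C) holds. The largest of the $k_j$ geometric variables exceeds $c2^{j/2}$ with probability at least $\frac12$, so (B) fails. In particular, convergence to zero cannot be weakened to boundedness in case 3 of Corollary 1.

Nevertheless, $G$ has a tight version in this case. The set $B_j$ splits into at most $2k_j+1$ intervals on each of which $\xi$ is nonincreasing, with $L^2$ norm at most $C\sqrt{v_j}$. Dudley's entropy bound, Gaussian concentration, and the Borel–Cantelli lemma give $\sup_{B_j}|\Psi(\xi(x))|=O(\sqrt{jv_j})\to0$ a.s. for a separable version. Tightness on each $K_j$ follows from Lemma 1.

(c) Let $k_j=\lceil2^{3j/4}\rceil$ and $h_j=2$. Then $\mathbb E_o\kappa^2=\infty$, but the central limit theorem holds by case 3 of Corollary 1.
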